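\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\Mtwo}{\mathcal{M}_{2}}
\newcommand{\MU}{\mathcal{M}_{\mathrm{U}}}
\newcommand{\HB}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Statistical process control via second moments:\\ minimax charts and the H\"ormander--Bernhardsson constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how quickly a control chart can detect a change when the in-control (IC) process is specified only by its first two moments. We require an average run length (ARL) of at least $\gamma$ under every law for which the monitored scores are standardised and uncorrelated. Among all nonrandomised charts, the smallest Lorden delay for a Gaussian mean shift of size $\delta$ is then asymptotic to $\sqrt{2\gamma}/(\HB\delta)$ as $\gamma\to\infty$, where $\HB=0.5409\ldots$ is the H\"ormander--Bernhardsson constant. A weighted moving average attains this delay, and nothing is gained to first order by also knowing that each IC $p$-value is exactly uniform. With only the moments known, we find the worst-case ARL of finite moving averages and EWMA charts for large control limits, and show that CUSUM and reflected EWMA charts lose a factor of order at least $\log\gamma$, however they are tuned. When $\delta$ is only known to lie in an interval with endpoint ratio $\rho$, the minimax value of $\delta$ times the delay is asymptotic to $(4/\pi)\sqrt{\gamma\log\rho}$ as first $\gamma$ and then $\rho$ tend to infinity. This is attained by semicircular weights.
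\end{abstract}

\section{Introduction}

A control chart must balance the time to a false alarm against the time needed to detect a change. For independent observations this balance is well understood. The cumulative sum (CUSUM) chart of \citet{Page} and the exponentially weighted moving average (EWMA) chart of \citet{Roberts} accumulate evidence over time. If the in-control (IC) average run length (ARL) must be at least $\gamma$, the best worst-case delay for a standardised Gaussian mean shift $\delta$ is asymptotic to $2\log\gamma/\delta^{2}$, and the CUSUM chart attains it \citep{Lorden,Moustakides}.

In statistical process control (SPC), independence is seldom known. A common practice is to model the autocorrelation and chart the one-step prediction residuals \citep{Alwan}. A correct autocorrelation model makes the residuals uncorrelated, but it need not make them independent. Extensions of the optimality theory use stronger information: a specified dependent model \citep{Lai}, independent data with uncertain marginals \citep{Unnikrishnan,Ram}, or constraints on conditional distributions \citep{Shin}. Run lengths of charts based on weighted sums are studied by \citet{Bohm} and, for stationary Gaussian processes, by \citet{Schmid}.

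\citet{Nguyen} start from the other extreme. They show that a chart which signals when a $p$-value is at most $\alpha$ has ARL at least $(1+\alpha^{-1})/2$ under arbitrary dependence, and they construct EWMA-like charts with the same guarantee. These smoothed charts turn out to be very conservative, and they give no earlier first alarm than the raw chart. The authors ask how the averaging should be chosen, and whether less conservative constructions exist.

In this work, we answer these questions when the normal scores of the $p$-values are standardised and uncorrelated, but otherwise arbitrarily dependent. We prove that the minimax delay for a Gaussian mean shift, over all nonrandomised charts, is
\[
(1+o(1))\,\frac{\sqrt{2\gamma}}{\HB\delta}\quad\text{as }\gamma\to\infty.
\]
Here $\HB$ is the norm of point evaluation on the Paley--Wiener space $PW^{1}$, computed by \citet{HB}. The optimal chart is a moving average whose weights are the Fourier transform of their extremal function. The lower bound applies to nonlinear and time-varying charts, and it holds even if every IC $p$-value is exactly uniform.

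We also show that, when only the moments are known, the worst-case ARL of a moving average is governed by the $L^{1}$ norm of its transfer function, and that CUSUM and reflected EWMA charts miss the optimal rate. For a shift of unknown size, we find the sharp cost of adaptation over a wide range of sizes. We know of no earlier minimax delay theorem for an IC class given only by unconditional second moments.

Some ingredients have precedents. Chebyshev inequalities for whole sample paths go back at least to \citet{Whittle}. Our maximal inequality is a factorisation argument of the kind used for orthogonal series by \citet{Kwapien} and \citet{Bennett}, and the logarithmic loss comes from the Hilbert kernel in the example of \citet{Menchoff}. The square-root order is suggested by the fact that $n$ pairwise independent fair bits can all equal one with probability of order $1/n$ (see \citealp{Peled}). The main new step is the construction, for an arbitrary chart, of an IC law that yields the sharp constant while having exactly the prescribed marginals and correlations.

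Section 2 sets out the model and treats a shift of known size, and Section 3 treats a shift of unknown size. Section 4 gives examples and Section 5 concludes. The proofs are collected in the Appendix.

\section{Main results}

\subsection{Technical setup}

We observe real scores $(Z_{t})_{t\in\mathbb{N}}$. These may be standardised residuals, or the normal scores $Z_{t}=\Phi^{-1}(1-P_{t})$ of $p$-values $P_{t}$. Let $\Mtwo$ be the set of laws $\mathrm{P}_{0}$ under which
\[
\E_{0}Z_{t}=0,\qquad\E_{0}Z_{t}^{2}=1,\qquad\E_{0}Z_{t}Z_{u}=0\quad(t\ne u).
\]
Let $\MU\subset\Mtwo$ consist of the laws under which, in addition, each $Z_{t}$ is $\mathrm{N}(0,1)$, so that each $P_{t}$ is uniform.

A \emph{chart} is a run length $R:\R^{\mathbb{N}}\to\mathbb{N}\cup\{\infty\}$ such that $\{R\le t\}$ is a Borel set determined by the first $t$ scores. Thus charts use no external randomisation. For a class $\mathcal{M}$ of IC laws, write
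\[
\ARL(R;\mathcal{M})=\inf_{\mathrm{P}_{0}\in\mathcal{M}}\E_{0}R.
\]

After a change of size $\delta>0$ at time $\nu\ge0$, the scores are
\begin{equation}
Z_{\nu+j}=\delta g_{\nu,j}+\xi_{j},\qquad j\ge1,\label{eq:post}
\end{equation}
where the $\xi_{j}$ are independent $\mathrm{N}(0,1)$ variables, independent of the past. The array $(g_{\nu,j})$ is fixed and bounded, and $\sup_{\nu}|g_{\nu,j}-1|\to0$ as $j\to\infty$. The basic case is $g_{\nu,j}=1$; the general case allows for the transient response of residuals. The delay of \citet{Lorden} is
\[
D_{\delta}(R)=\sup_{\nu\ge0}\ \operatorname*{ess\,sup}_{z\in\R^{\nu}}\ \E\bigl([R-\nu]_{+}\mid(Z_{1},\dots,Z_{\nu})=z\bigr),
\]
with the essential supremum taken with respect to Lebesgue measure. Our upper bounds on the delay hold for every $z$. The minimax delay is
\[
D_{\delta}^{*}(\gamma;\mathcal{M})=\inf\{D_{\delta}(R):\ARL(R;\mathcal{M})\ge\gamma\}.
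\]

We write $[n]=\{1,\dots,n\}$ and $\hat{f}(x)=\int f(t)e^{-2\pi\ii xt}\dd t$. For a sequence $w$, we write $\hat{w}(x)=\sum_{j}w_{j}e^{-2\pi\ii jx}$. Integrals without limits are over $\R$.

\subsection{Controlling the average run length}

A \emph{filter} is a nonzero summable real sequence $w=(w_{j})_{j\in\mathbb{Z}}$ with $w_{j}=0$ for $j<0$. Together with a control limit $h>0$, it defines the chart
\[
R_{w,h}=\inf\Bigl\{t\ge1:\Bigl|\sum_{j=0}^{t-1}w_{j}Z_{t-j}\Bigr|\ge h\Bigr\}.
\]
The first result controls several such charts at once. We use the convention $0/0=0$.

\begin{prop}\label{prop:max}
Let $\psi:\R\to[0,\infty)$ be integrable, and let $\mathbb{W}$ be a finite set of filters. Suppose that each $w\in\mathbb{W}$ has a representation
\[
w_{j}=\int u(x)e^{2\pi\ii jx}\dd x\quad(j\in\mathbb{Z}),\qquad\text{with }\int|u|^{2}/\psi\le1.
\]
Put $R=\min_{w\in\mathbb{W}}R_{w,h}$ and $\alpha=h^{-2}\int\psi$. Then, for every $\mathrm{P}_{0}\in\Mtwo$ and $m\in\mathbb{N}$,
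\[
\mathrm{P}_{0}(R\le m)\le m\alpha\qquad\text{and}\qquad\E_{0}R\ge\frac{1}{2\alpha}+\frac{1}{2}.
\]
\end{prop}

For a single filter, the relevant quantity is $\|w\|_{*}=\int_{-1/2}^{1/2}|\hat{w}(x)|\dd x$.

\begin{prop}\label{prop:linear}
For every filter $w$ and $h>0$,
\[
\ARL(R_{w,h};\Mtwo)\ge\frac{h^{2}}{2\|w\|_{*}^{2}}+\frac{1}{2}.
\]
If $w$ has finite support, or $w_{j}=\lambda(1-\lambda)^{j}$ for $j\ge0$ with $\lambda\in(0,1)$, then the ratio of the two sides tends to one as $h\to\infty$.
\end{prop}

One could instead turn the moving average into a $p$-value at each time by Chebyshev's inequality, and then apply the bound of \citet{Nguyen}. This gives the same formula with the $L^{2}$ norm of $\hat{w}$ in place of its $L^{1}$ norm. For the weights used below, with window length $n$, that would lose a factor of order $n$ in the ARL.

\subsection{The minimax detection delay}

Let $PW^{1}$ be the space of continuous integrable functions on $\R$ whose Fourier transforms vanish outside $[-1/2,1/2]$. Let $\HB$ be the smallest constant such that
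\[
|F(0)|\le\HB\|F\|_{1}\quad\text{for all }F\in PW^{1}.
\]
\citet{HB} showed that $0.5409288219\le\HB\le0.5409288220$. There is a unique extremal function with $F(0)=1$, and it is real and even; see also \citet{Bondarenko}.

Let $F\in PW^{1}$ be real and even with $F(0)=1$. Then $W=\hat{F}$ is real and continuous, vanishes outside $(-1/2,1/2)$, and has integral one. For a window length $n\ge2$, define the weights
\begin{equation}
w_{j}^{(n)}=W(j/n-1/2).\label{eq:weights}
\end{equation}

\begin{thm}\label{thm:main}
Fix $\delta>0$. For both $\mathcal{M}=\Mtwo$ and $\mathcal{M}=\MU$,
\[
D_{\delta}^{*}(\gamma;\mathcal{M})=(1+o(1))\,\frac{\sqrt{2\gamma}}{\HB\delta}\quad\text{as }\gamma\to\infty.
\]
Moreover, for $F$ as above and $\epsilon>0$, the chart with weights \eqref{eq:weights}, control limit $h=\|F\|_{1}\sqrt{2\gamma}$ and window length $n=\lceil(1+\epsilon)h/\delta\rceil$ has ARL at least $\gamma$ over $\Mtwo$, and delay at most $(1+\epsilon+o(1))h/\delta$.
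\end{thm}

The minimax delay is therefore attained by taking $F$ to be the extremal function and letting $\epsilon\to0$ slowly.

The constant arises as follows. A chart with delay $n$ can be made to signal by a pulse $b$ that equals $\delta$ on a window of length about $n$. Place one such pulse uniformly at random in a block of length $N$. It contributes $|\hat{b}|^{2}/N$ to the spectral density, so it can be concealed in white noise once $N\ge\|\hat{b}\|_{\infty}^{2}$. The false alarm then occurs after about $N/2$ steps on average. The pulse may take any shape outside the window, and duality shows that the best shape has $\|\hat{b}\|_{\infty}\approx\HB\delta n$.

\begin{rem}\label{rem:classes}
The theorem holds for further IC classes. The ARL guarantee uses only that $\E_{0}(\sum_{t}v_{t}Z_{t})^{2}\le\sum_{t}v_{t}^{2}$ for finitely supported $v$. After rescaling, the chart can thus be used whenever the eigenvalues of the correlation matrices have a known upper bound. In the other direction, fix $q\in\mathbb{N}$ and a positive tolerance. The lower bound persists if $\MU$ is restricted to laws under which every $q$ scores are within that tolerance of $\mathrm{N}(0,I_{q})$ in total variation.
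\end{rem}

\subsection{EWMA and CUSUM charts}

Consider the recursive charts
\begin{equation}
S_{0}=0,\qquad S_{t}=[\theta S_{t-1}+Z_{t}-\kappa]_{+},\qquad R=\inf\{t:S_{t}\ge H\},\label{eq:recursive}
\end{equation}
where $\theta\in[0,1]$, $\kappa\ge0$ and $H>0$. They include the one-sided Shewhart chart ($\theta=0$), the CUSUM chart ($\theta=1$) and the EWMA chart reflected at zero ($\kappa=0$, $\theta=1-\lambda$).

\begin{prop}\label{prop:classical}
Fix $\delta>0$. There is $c>0$ such that, for all large $\gamma$, every chart \eqref{eq:recursive} with $\ARL(R;\Mtwo)\ge\gamma$ has
\[
D_{\delta}(R)\ge c\sqrt{\gamma}\log\gamma.
\]
\end{prop}

No choice of parameters, even one depending on $\gamma$ and $\delta$, attains the optimal rate over $\Mtwo$. These charts give full weight to the newest score, and a pulse that rises sharply and then changes sign can exploit this. The weights \eqref{eq:weights} instead vanish at both ends of the window.

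\section{Shifts of unknown size}

For independent Gaussian scores, ignorance of $\delta$ costs nothing to first order \citep{Lorden}. In our setting it has a cost. Fix $\delta_{0}>0$ and $\rho>1$. Since the delay in Theorem \ref{thm:main} is proportional to $1/\delta$, we study
\[
A_{\rho}(\gamma;\mathcal{M})=\inf\Bigl\{\sup_{\delta\in[\delta_{0},\rho\delta_{0}]}\delta D_{\delta}(R):\ARL(R;\mathcal{M})\ge\gamma\Bigr\}.
\]

Our chart uses the semicircular weights given by
\begin{equation}
W(t)=\frac{8}{\pi}\sqrt{[1/4-t^{2}]_{+}},\qquad F(x)=\frac{2J_{1}(\pi x)}{\pi x},\label{eq:semi}
\end{equation}
where $J_{1}$ is the Bessel function of order one. It is constructed in two steps.
\begin{enumerate}
\item Put $a=1/(2+\sqrt{\log\rho})$ and $\Lambda_{a}=\int F(x)^{2}|x|\max\{|x|^{a},|x|^{-a}\}\dd x$. Define $h>0$ by
\[
h^{2}=4\gamma\Lambda_{a}\{\log(3\rho)+2/a\}.
\]
\item Run the charts $R_{w^{(n)},h}$ for all integers $n$ from $n_{0}=\lfloor h/(\rho\delta_{0})\rfloor$ to $n_{1}=\lceil2h/\delta_{0}\rceil$. Signal as soon as any of them does.
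\end{enumerate}

\begin{thm}\label{thm:adapt}
There is an absolute constant $C$ such that, for every $\rho>1$ and for both $\mathcal{M}=\Mtwo$ and $\mathcal{M}=\MU$,
\[
\frac{4}{\pi}\sqrt{\log\rho}\le\liminf_{\gamma\to\infty}\frac{A_{\rho}(\gamma;\mathcal{M})}{\sqrt{\gamma}}\le\limsup_{\gamma\to\infty}\frac{A_{\rho}(\gamma;\mathcal{M})}{\sqrt{\gamma}}\le\frac{4}{\pi}\sqrt{\log\rho}+C.
\]
The chart above satisfies the upper bound.
\end{thm}

Pulses of very different lengths occupy different frequency bands, so a single white noise can conceal all of them. Their false alarm rates add, which produces the factor $\sqrt{\log\rho}$. The semicircle appears because its half-Laplacian is constant on its support, a fact known from exit times of the Cauchy process \citep{Getoor}.

\section{Example applications}

\subsection{Elementary weights}

Elementary weights come close to the optimum in Theorem \ref{thm:main}, as Table \ref{tab:weights} shows. For the half-sine weights, $F(x)=\cos(\pi x)/(1-4x^{2})$ and $\|F\|_{1}=\int_{0}^{\pi}y^{-1}\sin y\dd y$. This near-extremal function also appears, rescaled, in \citet{Carneiro}.

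\begin{table}[h]
\caption{First-order delays guaranteed by Theorem \ref{thm:main}, relative to the minimax delay.}\label{tab:weights}
\centering
\begin{tabular}{lccc}
\hline
Weights & $W(t)$ on $[-1/2,1/2]$ & $\|F\|_{1}$ & Ratio\\
\hline
Optimal & transform of the extremal function & 1.8487 & 1\\
Half-sine & $(\pi/2)\cos(\pi t)$ & 1.8519 & 1.002\\
Triangular & $2(1-2|t|)$ & 2 & 1.082\\
\hline
\end{tabular}
\end{table}

Explicitly, with $Z_{t}=0$ for $t\le0$, the half-sine chart signals when
\[
\Bigl|\sum_{j=1}^{n-1}\sin(\pi j/n)Z_{t-j}\Bigr|\ge1.668\sqrt{\gamma}.
\]
Its ARL over $\Mtwo$ is at least $\gamma$ for every $n$ and $\gamma$, so it needs no calibration by simulation.

For the EWMA weights $\lambda(1-\lambda)^{j}$, Gauss's integral for the arithmetic--geometric mean gives $\|w\|_{*}=\lambda/\mathrm{AGM}(\lambda,2-\lambda)$. By Proposition \ref{prop:linear}, the two-sided EWMA chart satisfies
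\[
\ARL(R_{w,h};\Mtwo)=(1+o(1))\,\frac{h^{2}\,\mathrm{AGM}(\lambda,2-\lambda)^{2}}{2\lambda^{2}}\quad\text{as }h\to\infty.
\]

\subsection{Autocorrelated observations}

Suppose that we observe $(X_{t})_{t}$, and that the IC class consists of all laws with mean zero and a given stationary autocovariance function $c$. Delay is evaluated in the Gaussian model with autocovariance $c$, in which $\Delta>0$ is added to every observation after the change.

\begin{prop}\label{prop:acf}
Suppose that $c$ is absolutely summable and its spectral density is strictly positive. Put $\sigma^{2}=\sum_{l\in\mathbb{Z}}c(l)$. Among charts with ARL at least $\gamma$ over this class, the minimax Lorden delay is
\[
(1+o(1))\,\frac{\sigma\sqrt{2\gamma}}{\HB\Delta}\quad\text{as }\gamma\to\infty.
\]
It is attained by applying the optimal chart of Theorem \ref{thm:main}, with $\delta=\Delta/\sigma$, to the standardised linear prediction residuals.
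\end{prop}

This covers all causal and invertible ARMA autocovariances. The correlation structure affects the first-order delay only through the long-run variance $\sigma^{2}$.

\section{Concluding remarks}

Replacing independence by zero correlation changes the minimax delay from order $\log\gamma$ to order $\sqrt{\gamma}$, and it changes the form of the best chart. Theorems \ref{thm:main} and \ref{thm:adapt} give the constants and the optimal weights. The resulting charts also satisfy $\mathrm{P}_{0}(R\le m)\le m/(2\gamma)$ for every $m$, so their ARL guarantee does not hide a large probability of early false alarms.

Our least favourable laws depend on the chart, and they are stationary only in the second-order sense. We have not determined the constant when the IC law is assumed strictly stationary, or when charts may be randomised. The exact constant in Theorem \ref{thm:adapt} for a fixed $\rho$ also remains open, as does the effect of estimating the autocovariance from a Phase~I sample.

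\section*{Appendix}

\subsection*{Least favourable IC laws}

The following lemma gives the lower bounds in both theorems.

\begin{lem}\label{lem:adversary}
For $k\in[K]$, let $\delta_{k},d_{k},r_{k}>0$, and let $B_{k}$ be a real even measurable function. Suppose that $\sum_{k}r_{k}B_{k}^{2}\le1$ almost everywhere, and that
\begin{equation}
\int\hat{f}B_{k}=\delta_{k}\int f\quad\text{for all }f\in C_{c}^{\infty}(-d_{k}/2,d_{k}/2).\label{eq:dual}
\end{equation}
Let $\eta\in(0,1)$. Suppose that, along a sequence $s\to\infty$, charts $R_{s}$ satisfy $D_{\delta_{k}}(R_{s})\le(1-\eta)d_{k}s$ for every $k$. Then, with $r=\sum_{k}r_{k}$,
\[
\limsup_{s\to\infty}s^{-2}\ARL(R_{s};\MU)\le\frac{1}{2r}.
\]
\end{lem}

\begin{proof}
Fix $\epsilon\in(0,1/4)$ and put $d_{k}'=(1-\eta/2)d_{k}$. Then $D_{\delta_{k}}(R_{s})\le(1-\eta/2)d_{k}'s$.

\emph{Step 1: smooth pulses.} Let $\chi\in C_{c}^{\infty}(\R)$ be an even probability density with $\hat{\chi}\ge0$, such as the convolution square of an even bump. Put $\chi_{a}(t)=\chi(t/a)/a$.

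Let $f_{k}$ be the inverse Fourier transform of $B_{k}\hat{\chi}_{a}$. It is real and smooth. For small $a$, applying \eqref{eq:dual} to translates of $\chi_{a}$ shows that $f_{k}=\delta_{k}$ on $\mathbb{I}_{k}=[-d_{k}'/2,d_{k}'/2]$. Define
\[
f_{k}^{(1)}(t)=f_{k}(t)\chi(t/L)/\chi(0),\qquad f_{k}^{(2)}=f_{k}^{(1)}-f_{k}^{(1)}*\chi_{M}.
\]
On the Fourier side, the first operation is convolution with a probability density, and the second is multiplication by $1-\hat{\chi}_{M}\in[0,1]$. Hence $\sum_{k}r_{k}|\hat{f}_{k}^{(2)}|^{2}\le1$, by Jensen's inequality. Also, $f_{k}^{(2)}$ has compact support and integral zero.

Taking first $L$ and then $M$ large makes $f_{k}^{(2)}-\delta_{k}$ uniformly small on $\mathbb{I}_{k}$. We remove this error by adding a function in $C_{c}^{\infty}(\R)$ with integral zero and small $L^{1}$ norm, which changes the Fourier transform by a uniformly small amount. After a translation, we obtain real $\beta_{k}\in C_{c}^{\infty}(\R)$, all supported in some interval $[-L_{0},L_{0}]$, with
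\begin{equation}
\beta_{k}=\delta_{k}\text{ on }[0,d_{k}'],\qquad\int\beta_{k}=0,\qquad\sum_{k}r_{k}|\hat{\beta}_{k}|^{2}\le1+\epsilon.\label{eq:pulses}
\end{equation}
These functions are now fixed, and $s$ is taken large.

\emph{Step 2: a block containing one pulse.} Let $N=\lceil(1+2\epsilon)s^{2}/r\rceil$. Draw $k$ with probabilities $r_{k}/r$, and independently draw $\tau$ uniformly from $[N]$. Define $V\in\R^{N}$ by $V_{t}=\beta_{k}((t-\tau)/s)$, where $t-\tau$ is read modulo $N$ in $(-N/2,N/2]$.

Poisson summation gives, uniformly for $|x|\le1/2$,
\[
\sum_{j}\beta_{k}(j/s)e^{-2\pi\ii jx}=s\hat{\beta}_{k}(sx)+o(1).
\]
Taking $x=0$ shows that $\|\E V\|\to0$. The matrix $\Gamma=\E VV^{\top}$ is circulant, with eigenvalues
\[
\frac{1}{N}\sum_{k}\frac{r_{k}}{r}\Bigl|\sum_{j}\beta_{k}(j/s)e^{-2\pi\ii jl/N}\Bigr|^{2}\le\frac{1+\epsilon+o(1)}{1+2\epsilon}<1,\qquad l\in[N].
\]
Its entries are $O(s/N)=O(1/s)$. Draw $G\sim\mathrm{N}(0,I-\Gamma)$ independently of $(k,\tau)$. Then $\E(V+G)(V+G)^{\top}=I$.

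\emph{Step 3: forcing an alarm.} Suppose that the block follows a history $z\in\R^{\nu_{0}}$. All estimates below are uniform in $\nu_{0}$ and $z$. Let $\mathbb{J}$ be the set of indices within cyclic distance $L_{0}s$ of $\tau$. We define a vector $Y\in\R^{N}$.

Outside $\mathbb{J}$, put $Y_{t}=G_{t}$. On $\mathbb{J}$, put $Y_{t}=V_{t}+U_{t}$, where the $U_{t}$ are fresh independent $\mathrm{Unif}(-1,1)$ variables. If $\mathbb{J}$ does not wrap around the ends of the block, make one further change. Put $\nu=\nu_{0}+\tau$ and $n=\lfloor d_{k}'s\rfloor$, and overwrite the window after $\tau$ by
\[
Y_{\tau+j}=\delta_{k}g_{\nu,j}+\xi_{j},\qquad j\in[n].
\]
Given everything drawn so far, $\xi$ has the law $\mathrm{N}(0,I_{n})$ conditioned on two events:
\begin{enumerate}
\item $\max_{j}|\xi_{j}|\le2\sqrt{\log s}$;
\item the chart $R_{s}$, run on $(z,Y_{1},\dots,Y_{\tau+n})$, signals by time $\nu+n$.
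\end{enumerate}
Under $\mathrm{N}(0,I_{n})$, the first event fails with probability at most $2n/s^{2}\to0$. For Lebesgue-almost every $(z,Y_{1},\dots,Y_{\tau})$, Markov's inequality shows that the second has probability at least $1-D_{\delta_{k}}(R_{s})/(n+1)\ge\eta/2$. Their intersection then has probability at least $\eta/4$. On the null set where its probability is smaller, we condition on the first event only. In all cases, $\xi$ has density at most $4/\eta$ with respect to $\mathrm{N}(0,I_{n})$.

Let $\varphi$ be the standard normal density, and let $p_{t}$ be the density of $Y_{t}$. We claim that
\begin{equation}
\|\E YY^{\top}-I\|_{\mathrm{op}}\to0,\qquad\|\E Y\|\to0,\qquad p_{t}\le(1+o(1))\varphi\text{ uniformly in }t.\label{eq:approx}
\end{equation}

The difference $\Xi=Y-V-G$ vanishes outside $\mathbb{J}$. By \eqref{eq:pulses}, $V=\delta_{k}$ on the window. Thus $\Xi$ is a sum of four vectors supported in $\mathbb{J}$, formed from $-G$, from $U$, from $\xi$, and from the numbers $\delta_{k}(g_{\nu,j}-1)$. Let $v\in\R^{N}$ be a unit vector, with restriction $v_{\mathbb{J}}$ to $\mathbb{J}$. Given $(k,\tau)$, the inner products of $v$ with these four vectors have second moments at most
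\[
\|v_{\mathbb{J}}\|^{2},\qquad\|v_{\mathbb{J}}\|^{2},\qquad(4/\eta)\|v_{\mathbb{J}}\|^{2},\qquad o(s)\|v_{\mathbb{J}}\|^{2}.
\]
The last bound follows from Cauchy--Schwarz and $\sum_{j\le n}(g_{\nu,j}-1)^{2}=o(s)$. Since $\E\|v_{\mathbb{J}}\|^{2}=|\mathbb{J}|/N=O(1/s)$, we obtain $\sup_{v}\E\langle v,\Xi\rangle^{2}\to0$. With Step 2 and Minkowski's inequality, this proves the first two claims.

For the third claim, condition on $(k,\tau)$. If $t\notin\mathbb{J}$, then $Y_{t}\sim\mathrm{N}(0,1-\Gamma_{tt})$, whose density is at most $(1-\Gamma_{tt})^{-1/2}\varphi$. If $t\in\mathbb{J}$, then $Y_{t}$ has density at most $\exp(C_{0}\sqrt{\log s})\varphi$ for a constant $C_{0}$. Outside the window, this holds because $Y_{t}$ is bounded and has a bounded density. On the window, it follows from the truncation of $\xi$ and the identity $\varphi(y-b)/\varphi(y)=e^{by-b^{2}/2}$. As $t\in\mathbb{J}$ has probability $O(1/s)$, the third claim follows.

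\emph{Step 4: restoring the exact constraints.} By \eqref{eq:approx}, for large $s$,
\[
q_{t}=\epsilon^{-1}\{(1-\epsilon)\varphi-(1-2\epsilon)p_{t}\}
\]
is a probability density. The means of these densities form the vector $\mu=-\epsilon^{-1}(1-2\epsilon)\E Y$, so $\|\mu\|\to0$. Define a matrix $\Sigma$ by
\[
\Sigma_{tt}=1,\qquad\Sigma_{tu}=-\epsilon^{-1}(1-2\epsilon)\E Y_{t}Y_{u}-\mu_{t}\mu_{u}\quad(t\ne u).
\]
Deleting the diagonal of a matrix at most doubles its operator norm. Hence \eqref{eq:approx} gives $\|\Sigma-I\|_{\mathrm{op}}\to0$, and $\Sigma$ is positive definite for large $s$. Consider the mixture
\[
\mathrm{Q}_{z}=(1-2\epsilon)\,\mathrm{Law}(Y)+\epsilon\,\mathrm{N}(0,\Sigma)+\epsilon\bigotimes_{t=1}^{N}q_{t}.
\]
Its $t$th marginal density is $(1-2\epsilon)p_{t}+\epsilon\varphi+\epsilon q_{t}=\varphi$. For $t\ne u$, its mixed second moment is $(1-2\epsilon)\E Y_{t}Y_{u}+\epsilon\Sigma_{tu}+\epsilon\mu_{t}\mu_{u}=0$. By construction, $\mathrm{Q}_{z}$ is absolutely continuous and depends measurably on $z$.

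\emph{Step 5: concatenation.} Generate successive blocks of length $N$, each from $\mathrm{Q}_{z}$ given the preceding history $z$. Conditionally on the past, each block has standard normal marginals and identity covariance. In particular its conditional mean is zero, so different blocks are uncorrelated. The resulting law $\mathrm{P}_{0}$ therefore belongs to $\MU$.

The histories arising in Step 3 have absolutely continuous laws, so the null sets there are almost surely avoided. Whenever a block is drawn from $\mathrm{Law}(Y)$ and $\mathbb{J}$ does not wrap around, the chart has signalled by position $\tau+n$ in that block. Wrapping has probability $O(1/s)$, and $\E(\tau+n)=(1/2+o(1))N$.

Thus, given a history without an alarm, the expected time spent in the next block is at most $(1/2+2\epsilon+o(1))N$. The probability of passing through that block without an alarm is at most $2\epsilon+o(1)$. Summing over blocks gives
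\[
\E_{0}R_{s}\le\frac{1/2+2\epsilon+o(1)}{1-2\epsilon-o(1)}\,N.
\]
Divide by $s^{2}$, let $s\to\infty$, and then let $\epsilon\to0$.
\end{proof}

This construction also proves the last claim of Remark \ref{rem:classes}. Any $q$ coordinates of $Y$ agree with those of $G$ except with probability $O(q/s)$, and the entries of $\Gamma$ are $O(1/s)$. Their law under $\mathrm{Q}_{z}$ is thus within $2\epsilon+o(1)$ of $\mathrm{N}(0,I_{q})$ in total variation. Since $q$ scores meet at most $q$ blocks, the distance under $\mathrm{P}_{0}$ is at most $q(2\epsilon+o(1))$.

When the marginals are unrestricted and a fixed pulse forces an alarm, a simpler construction suffices.

\begin{lem}\label{lem:force}
Let $b\in\R^{L}$ satisfy $\sum_{j}b_{j}=0$. Suppose that, for every history, the chart $R$ has signalled by the end of that history followed by $b$. Then
\[
\ARL(R;\Mtwo)\le\|\hat{b}\|_{\infty}^{2}/2+5L.
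\]
\end{lem}

\begin{proof}
Let $N=\lceil\|\hat{b}\|_{\infty}^{2}\rceil+2L$, and let $V$ be a uniformly random cyclic shift of $(b,0,\dots,0)\in\R^{N}$. It has mean zero, and its covariance matrix $\Gamma$ has eigenvalues $|\hat{b}(l/N)|^{2}/N\le1$. For $\epsilon\in(0,1)$, independent blocks with law
\[
(1-\epsilon)\,\mathrm{Law}(V)+\epsilon\,\mathrm{N}\bigl(0,\epsilon^{-1}\{I-(1-\epsilon)\Gamma\}\bigr)
\]
define a member of $\Mtwo$. Each block contains an unwrapped copy of $b$ with probability at least $(1-\epsilon)(1-L/N)$. The expected time spent in a block is at most $N/2+L+\epsilon N$. Letting $\epsilon\to0$ and using $L\le N/2$, we obtain
\[
\ARL(R;\Mtwo)\le\frac{N/2+L}{1-L/N}\le\frac{N}{2}+3L\le\frac{\|\hat{b}\|_{\infty}^{2}}{2}+5L.\qedhere
\]
\end{proof}

\subsection*{Proofs of technical results}

\subsubsection*{Proof of Proposition \ref{prop:max}}

Put $T_{m}(x)=\sum_{l=1}^{m}Z_{l}e^{-2\pi\ii lx}$, so that $\E_{0}|T_{m}(x)|^{2}\le m$ for every $x$. Let $t\le m$ and $w\in\mathbb{W}$. Since $w_{j}=0$ for $j<0$, Cauchy--Schwarz gives
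\[
\Bigl|\sum_{j=0}^{t-1}w_{j}Z_{t-j}\Bigr|^{2}=\Bigl|\sum_{l=1}^{m}w_{t-l}Z_{l}\Bigr|^{2}=\Bigl|\int u(x)e^{2\pi\ii tx}T_{m}(x)\dd x\Bigr|^{2}\le\int\psi|T_{m}|^{2}.
\]
The right side depends on neither $t$ nor $w$, and its expectation is at most $m\int\psi$. Markov's inequality gives $\mathrm{P}_{0}(R\le m)\le m\alpha$. As in \citet{Nguyen}, it follows that
\[
\E_{0}R\ge\sum_{m\ge0}[1-m\alpha]_{+}\ge\frac{1}{2}+\int_{0}^{\infty}[1-x\alpha]_{+}\dd x=\frac{1}{2}+\frac{1}{2\alpha}.
\]
The second inequality holds because the trapezoidal rule overestimates the integral of a convex function.

\subsubsection*{Proof of Proposition \ref{prop:linear}}

For the inequality, apply Proposition \ref{prop:max} with $u=\hat{w}\mathbf{1}_{[-1/2,1/2]}$ and $\psi=\|w\|_{*}|u|$.

For sharpness, fix $\epsilon\in(0,1)$. There is a real sequence $(p_{l})_{|l|\le M}$ with
\[
|\hat{p}|\le1,\qquad\hat{p}(0)=0,\qquad\sum_{j}w_{j}p_{-j}=\int_{-1/2}^{1/2}\hat{w}\hat{p}\ge(1-\epsilon)\|w\|_{*}.
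\]
To obtain $\hat{p}$, take a Fej\'er mean of high order of $\overline{\hat{w}}/|\hat{w}|$ and multiply it by $1-\cos^{2q}(\pi x)$ for a large integer $q$. By padding with zeros, we may take $M$ as large as we wish, independently of $h$. Put $b=(1+\epsilon)hp/\{(1-\epsilon)\|w\|_{*}\}$, and consider the chart statistic when $b_{0}$ is observed.

The pulse contributes at least $(1+\epsilon)h$. If $w$ has finite support, the earlier history contributes nothing once $M$ is large. For EWMA weights, a history without an alarm leaves the statistic in $(-h,h)$, so it contributes at most $(1-\lambda)^{M}h\le\epsilon h$ in absolute value once $M$ is large. In both cases $b$ forces an alarm. Lemma \ref{lem:force} gives
\[
\ARL(R_{w,h};\Mtwo)\le\frac{(1+\epsilon)^{2}h^{2}}{2(1-\epsilon)^{2}\|w\|_{*}^{2}}+5(2M+1).
\]
Let $h\to\infty$ and then $\epsilon\to0$.

\subsubsection*{Proof of Theorem \ref{thm:main}}

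Since $\MU\subset\Mtwo$, it suffices to prove the upper bound for $\Mtwo$ and the lower bound for $\MU$.

\emph{Upper bound.} The weights \eqref{eq:weights} have the representation in Proposition \ref{prop:max} with
\begin{equation}
u_{n}(x)=nF(nx)e^{-\pi\ii nx}.\label{eq:un}
\end{equation}
Take $\psi=\|F\|_{1}|u_{n}|$. Then $\int|u_{n}|^{2}/\psi=1$ and $\int\psi=\|F\|_{1}^{2}$. Hence $\alpha=1/(2\gamma)$, and the ARL is at least $\gamma$ for every $n$.

Suppose that a change occurs at $\nu$. The chart statistics at times $\nu+n,\nu+2n,\dots$ depend on disjoint sets of post-change scores. They are therefore independent of each other and of the history. The function $W$ is continuous with integral one, and $g_{\nu,j}\to1$ uniformly. Thus each of these statistics has mean $\delta n+o(n)$ and variance $O(n)$, uniformly in $\nu$ and in the time considered. Since $\delta n\ge(1+\epsilon)h$, Chebyshev's inequality shows that each exceeds $h$ with probability $1-o(1)$. The delay is at most $n/(1-o(1))=(1+\epsilon+o(1))h/\delta$. For the extremal function, $\|F\|_{1}=1/\HB$.

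\emph{Lower bound.} The functional $F\mapsto F(0)$ has norm $\HB$ on the subspace $PW^{1}$ of $L^{1}(\R)$. By the Hahn--Banach theorem, there is $B\in L^{\infty}(\R)$ with $\|B\|_{\infty}\le\HB$ and $\int FB=F(0)$ for all $F\in PW^{1}$. The space is invariant under reflection and complex conjugation, so we may replace $B$ by the real part of its even part. The hypotheses on $B_{k}$ in Lemma \ref{lem:adversary} then hold with
\[
K=1,\qquad\delta_{1}=\delta,\qquad d_{1}=1,\qquad B_{1}=\delta B,\qquad r_{1}=(\HB\delta)^{-2}.
\]

Let $\eta\in(0,1)$. Suppose that, along a sequence $\gamma\to\infty$, there are charts with ARL at least $\gamma$ over $\MU$ and delay at most $(1-\eta)^{2}\sqrt{2\gamma}/(\HB\delta)$. Apply the lemma with $s=(1-\eta)\sqrt{2\gamma}/(\HB\delta)$. It bounds their ARL by
\[
(1+o(1))(\HB\delta s)^{2}/2=(1+o(1))(1-\eta)^{2}\gamma,
\]
which is a contradiction. As $\eta$ is arbitrary, the lower bound follows.

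\subsubsection*{Proof of Proposition \ref{prop:classical}}

For $m\in\mathbb{N}$ and $A>0$, consider the pulse
\[
b=A\Bigl(\frac{1}{m},\dots,\frac{1}{2},1,0,-1,-\frac{1}{2},\dots,-\frac{1}{m}\Bigr).
\]
The classical bound $|\sum_{j\le m}j^{-1}\sin(jy)|\le2$ gives $\|\hat{b}\|_{\infty}\le4A$. From any history, the statistic after the first $m$ entries is at least $A\theta^{m-1}\log(m+1)-m\kappa$, where $\theta^{0}=1$. Choosing $A$ to make this equal to $H$, Lemma \ref{lem:force} gives
\begin{equation}
\gamma\le8\Bigl\{\frac{H+m\kappa}{\theta^{m-1}\log(m+1)}\Bigr\}^{2}+5(2m+1)\quad\text{whenever }\theta^{m-1}>0.\label{eq:hilbert}
\end{equation}
Below, $c_{1},c_{2},c_{3}$ are positive constants that do not depend on the chart or on $\gamma$. The case $m=1$ shows that $H+\kappa\ge c_{1}\sqrt{\gamma}$ for large $\gamma$. Now put $m=\lfloor\gamma^{1/4}\rfloor$, and let the change occur at $\nu=0$.

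Suppose first that $\theta\ge1-1/m$ and $\kappa\le\gamma^{1/8}$. Then $\theta^{m-1}\ge1/e$ and $m\kappa\le\gamma^{3/8}$, so \eqref{eq:hilbert} gives $H\ge c_{2}\sqrt{\gamma}\log\gamma$. Since $S_{t}\le\sum_{j\le t}[Z_{j}]_{+}$, Markov's inequality gives $\mathrm{P}(R\le t)\le c_{3}t/H$. Hence $\E R\ge H/(2c_{3})$, as required.

For the remaining cases, note that $\max_{t\le\gamma}Z_{t}\le\gamma^{1/8}$ with probability tending to one. Suppose that this event occurs. If $\kappa>\gamma^{1/8}$, then $S_{t}=0$ for all $t\le\gamma$. If $\kappa\le\gamma^{1/8}$ and $\theta<1-1/m$, then $S_{t}\le m\gamma^{1/8}\le\gamma^{3/8}<H$ for all $t\le\gamma$, when $\gamma$ is large. In either case $\E R\ge\gamma/2$ for large $\gamma$, which suffices.

\subsubsection*{Proof of Theorem \ref{thm:adapt}}

We use the standard facts that $J_{1}(y)^{2}=O(\min\{y^{2},1/y\})$ for $y>0$, and that
\begin{equation}
\int_{0}^{\infty}\frac{J_{1}(y)^{2}}{y}\dd y=\frac{1}{2},\qquad\int_{0}^{\infty}e^{-py}J_{1}(y)\dd y=1-\frac{p}{\sqrt{1+p^{2}}}\quad(\operatorname{Re}p>0).\label{eq:bessel}
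\end{equation}

\emph{Upper bound for $\Mtwo$.} For large $\gamma$, we have $n_{1}/n_{0}\le3\rho$. Define
\[
\psi(x)=\frac{\Lambda_{a}}{|x|\max\{1,(n_{1}|x|)^{-a},(n_{0}|x|)^{a}\}}.
\]
For $n_{0}\le n\le n_{1}$, the maximum in the denominator is at most $\max\{(n|x|)^{a},(n|x|)^{-a}\}$. With $u_{n}$ as in \eqref{eq:un}, the substitution $y=nx$ therefore gives $\int|u_{n}|^{2}/\psi\le1$. Moreover,
\[
\int\psi=2\Lambda_{a}\{\log(n_{1}/n_{0})+2/a\}\le\frac{h^{2}}{2\gamma}.
\]
By Proposition \ref{prop:max}, the ARL is at least $\gamma$.

For $\epsilon\in(0,1)$ and $\delta\in[\delta_{0},\rho\delta_{0}]$, the chart includes the window length $\lceil(1+\epsilon)h/\delta\rceil$. The delay estimate in the proof of Theorem \ref{thm:main} is uniform over these $\delta$. As $\epsilon$ is arbitrary, $\sup_{\delta}\delta D_{\delta}(R)\le(1+o(1))h$.

By \eqref{eq:semi} and \eqref{eq:bessel}, $\Lambda_{0}=4/\pi^{2}$. The function $a\mapsto\Lambda_{a}$ is convex and finite on $[0,1/2]$, so $\Lambda_{a}\le4/\pi^{2}+2a\Lambda_{1/2}$. Substituting $a=1/(2+\sqrt{\log\rho})$ gives $h/\sqrt{\gamma}\le(4/\pi)\sqrt{\log\rho}+C$ for an absolute constant $C$.

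\emph{Lower bound for $\MU$.} Put $B(x)=(\pi/2)J_{1}(\pi|x|)$. For $\epsilon>0$, the second identity in \eqref{eq:bessel} shows that the Fourier transform of $B(x)e^{-\epsilon\pi|x|}$ at $t$ is
\[
\operatorname{Re}\Bigl(1-\frac{p}{\sqrt{1+p^{2}}}\Bigr),\qquad p=\epsilon+2\ii t.
\]
As $\epsilon\to0$, this tends to one locally uniformly on $(-1/2,1/2)$. Hence $\int\hat{f}B=\int f$ for all $f\in C_{c}^{\infty}(-1/2,1/2)$.

Let $\vartheta>0$ and $K=\lfloor\vartheta^{-1}\log\rho\rfloor+1$. For $k\in[K]$, put
\[
\delta_{k}=\delta_{0}e^{(k-1)\vartheta},\qquad d_{k}=1/\delta_{k},\qquad B_{k}(x)=B(x/\delta_{k}).
\]
Then $\delta_{k}\in[\delta_{0},\rho\delta_{0}]$, and \eqref{eq:dual} holds by scaling.

The function $y\mapsto B(e^{y})^{2}$ is continuous and $O(e^{-|y|})$, and its integral is $\pi^{2}/8$ by \eqref{eq:bessel}. Its Riemann sums over grids of spacing $\vartheta$ therefore converge to $\pi^{2}/8$ as $\vartheta\to0$, uniformly in the position of the grid. Given $\epsilon>0$, we can thus choose $\vartheta$ so that $\vartheta\sum_{k}B_{k}^{2}\le\pi^{2}/8+\epsilon$ everywhere. Lemma \ref{lem:adversary} then applies with
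\[
r_{k}=\frac{\vartheta}{\pi^{2}/8+\epsilon},\qquad r=\sum_{k}r_{k}\ge\frac{\log\rho}{\pi^{2}/8+\epsilon}.
\]

Let $\eta\in(0,1)$ and $s=(1-\eta)\sqrt{2r\gamma}$. By the lemma, charts with $\sup_{\delta}\delta D_{\delta}(R)\le(1-\eta)s$ have ARL at most $(1+o(1))(1-\eta)^{2}\gamma$ over $\MU$. They are therefore infeasible for large $\gamma$. It follows that
\[
\liminf_{\gamma\to\infty}\frac{A_{\rho}(\gamma;\MU)}{\sqrt{\gamma}}\ge(1-\eta)^{2}\sqrt{\frac{2\log\rho}{\pi^{2}/8+\epsilon}}.
\]
Letting $\eta$ and $\epsilon$ tend to zero gives $(4/\pi)\sqrt{\log\rho}$.

\subsubsection*{Proof of Proposition \ref{prop:acf}}

Let $a_{t,1},\dots,a_{t,t}$ be the coefficients of the best linear predictor based on the $t$ most recent observations, and let $v_{t}>0$ be its error variance. These depend only on $c$. The residuals are
\[
Z_{t}=v_{t-1}^{-1/2}\Bigl(X_{t}-\sum_{i=1}^{t-1}a_{t-1,i}X_{t-i}\Bigr).
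\]
This transformation is linear, triangular and invertible. It identifies charts based on $X$ with charts based on $Z$, and it maps the IC class onto $\Mtwo$. In the Gaussian model with a change at $\nu$, the residuals satisfy \eqref{eq:post} with $\delta=\Delta/\sigma$ and
\[
g_{\nu,j}=\sigma v_{\nu+j-1}^{-1/2}\Bigl(1-\sum_{i=1}^{j-1}a_{\nu+j-1,i}\Bigr).
\]

We use the following facts, which hold for an absolutely summable autocovariance with strictly positive spectral density (\citealp{Baxter}; see also \citealp[Sec.~2]{Kreiss}). The coefficients $(a_{i})$ of the predictor based on the infinite past are absolutely summable, $v_{t}\to v>0$, and $1-\sum_{i}a_{i}=\sqrt{v}/\sigma$. Moreover, $\sum_{i\le t}|a_{t,i}-a_{i}|\to0$ as $t\to\infty$. Hence $(g_{\nu,j})$ is bounded and tends to one as $j\to\infty$, uniformly in $\nu$. Theorem \ref{thm:main} now gives the result.

\end{document}
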